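# When Accuracy on Sets Forces Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can attain the Bayes error and still report arbitrary confidences. We show that this freedom disappears when accuracy is measured on suitable *sets* of examples whose logits are summed, as in odd-$k$-out learning (OKO). Suppose the class posterior has a density on the simplex that is bounded above and below. Then the excess zero-one error on sets of three examples equals, up to constants, the truncated squared error of the single-example logits after fitting one temperature. It therefore bounds the squared calibration error of an explicit readout. This holds for the original two-class OKO task, whose Bayes rule turns out to be a sum of arctangents, and for any number of classes when odd examples are inserted independently. In the latter case, adding one class-imbalanced version of the task removes the temperature. For sets of $m$ weakly enriched examples, we prove a bound without any density assumption, at the price of an additive $O(1/m)$ term whose order is optimal for this sampler. That bound holds for every two-class distribution. With more classes it needs a non-degeneracy condition, which cannot be dropped. The main tool is a robust linearity test that sees only the signs of sums.

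## 1 Introduction

Accuracy and calibration are usually pursued with separate tools. The zero-one loss on a single example depends only on which logit is largest, so it cannot tell a confidence of 51% from one of 99%. To obtain probabilities, one minimizes a proper loss or recalibrates after training (Guo et al., 2017).

Muttenthaler et al. (2023) suggested another route. Since calibration is a property of collections of examples, they train on collections. Their odd-$k$-out (OKO) method draws two examples from one class and $k$ from other classes, sums the logits, and predicts the repeated class. In their experiments this often improves both accuracy and calibration on single examples. Their theory covers a three-point input space, a simplified loss landscape and an entropy-based diagnostic. It leaves open whether success at a set task has any general bearing on the probabilities assigned to its members.

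This leads to our main question: can a model classify sets nearly optimally without knowing the class probabilities of single examples?

**Contributions.** *Under the conditions below it cannot. Once logits are summed over sets, zero-one error alone controls the probabilities, up to one temperature.*

**First**, the Bayes rule of two-class OKO is exactly a sum of single-example logits, with a bounded arctangent link (Lemma 1). **Second**, consider triples, drawn either as in two-class OKO or, for any number of classes, with independently inserted odd examples. If the posterior has a density bounded above and below, excess set error is equivalent to truncated squared logit error after temperature scaling (Theorem 1). **Third**, under the same density assumption, a second class prior removes the temperature for the independent sampler (Theorem 2). Maximizing empirical set accuracy over a finite model class also estimates probabilities at the fast rate $1/n$ (Theorem 3). **Fourth**, larger sets remove the density assumption, for all two-class distributions and for all multi-class distributions with a non-degenerate posterior covariance (Theorem 4). **Last**, counterexamples show that two-class pairs do not suffice and that the main features of Theorem 4 are needed (Proposition 1).

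None of the population results assumes anything about the model or how it was trained.

## 2 Related Work

Proper scoring rules are mixtures of cost-sensitive classification losses (Schervish, 1989). Langford & Zadrozny (2005) accordingly estimate probabilities by solving a whole family of weighted classification problems. Decision-theoretic measures of calibration likewise range over families of tasks (Hu & Wu, 2024). A single ranking task determines the posterior up to a monotone function, which must then be estimated nonparametrically (Menon et al., 2012; Narasimhan & Agarwal, 2013). We use one unweighted classification task and leave one scalar undetermined. We know of no earlier regret bound of this kind.

Błasiok et al. (2023) relate smooth calibration of binary predictors to the gain in a *proper* loss from Lipschitz post-processing. Corollary 1 is a counterpart for the zero-one loss on sets, with arbitrary post-processing.

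Learning from aggregate labels has been analyzed through likelihoods (Zhang et al., 2020). Özdogan et al. (2026) average logits over same-class groups during training. They remark that one might expect calibrated single-example predictions as a result, but observe worse raw calibration. Our results show what set accuracy does determine when it is nearly optimal.

Several of our ideas have classical sources. Uniqueness of an additive representation of an order, given three factors, goes back to Debreu (1960). For a fixed, well-behaved score, Pitman efficiency relates the power of its sum to its correlation with the likelihood score (van der Vaart, 1998). These facts anticipate the exact case of Theorem 1 and the limit $m\to\infty$ of Theorem 4. What we add are bounds that are linear in the excess error, hold at finite set size, and are uniform over all models. Our linearity test borrows self-correction from Blum et al. (1993). The proof of Theorem 3 follows the Hoeffding-decomposition method of Clémençon et al. (2008).

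## 3 Method

**Notation.** There are $C\ge2$ classes with input distributions $P_1,\dots,P_C$. Let $P$ be their average and let $\eta_c=C^{-1}\,dP_c/dP$ be the class-balanced posterior. Unless stated otherwise, expectations are over independent inputs from $P$. A *model* is any measurable map $f$ from inputs to $\mathbb R^C$.

We write $|v|$ for the Euclidean norm, $e_c$ for the $c$-th unit vector, $v^{cd}=v_c-v_d$, and $\|v\|=\max_{c,d}v^{cd}$. Logit vectors that differ by a multiple of $(1,\dots,1)$ are identified. Thus $\|\cdot\|$ is a norm on the logit space $H$, which we represent by the vectors with sum zero.

We use two samplers. Each draws a uniform target class $y'$, then member labels, and then independent inputs $x_i\sim P_{y_i}$. The first, $\mathscr A_{\rm oko}$, is OKO with $C=2$ and $k=1$: two members have label $y'$, one has the other label, and the order is random. The second inserts odd examples independently and works for any $C$.

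> **Algorithm 1: the sampler $\mathscr A_{m,\alpha}$, for $0<\alpha\le1$.**
> 1. Draw $y'$ uniformly from the $C$ classes.
> 2. Independently for $i=1,\dots,m$, set $y_i=y'$ with probability $\alpha$, and otherwise draw $y_i$ uniformly.
> 3. Draw $x_i\sim P_{y_i}$ and return $(x_1,\dots,x_m)$ with target $y'$.

**Set objective.** A model predicts $\hat y=\arg\max_c\sum_if_c(x_i)$, with ties broken uniformly. Let $\mathrm{Err}(f)=\Pr(\hat y\ne y')$. The *excess set error* $\Delta(f)$ is $\mathrm{Err}(f)$ minus the least error of any classifier of sets, whether or not it sums logits.

**Links and readouts.** For a probability vector $p$, define
$$
\psi(p)=\log(1-\alpha+\alpha Cp)\ \text{ for }\mathscr A_{m,\alpha},\qquad
\psi(p)^{12}=\arctan\big(\sqrt3\,p^{12}\big)\ \text{ for }\mathscr A_{\rm oko}.
$$
Put $\ell=\psi(\eta)$ and $\Lambda=\sup_p\|\psi(p)\|$. We read probabilities from a single example by inverting the link:
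$$
p_f=\Pi\big(\mathrm{softmax}(f)/\alpha\big)\ \text{ for }\mathscr A_{m,\alpha},\qquad
p_f^{12}=\tan\big(\mathrm{clip}(f^{12})\big)/\sqrt3\ \text{ for }\mathscr A_{\rm oko}.
$$
Here $\Pi$ is Euclidean projection onto the simplex, and clipping is to $[-\pi/3,\pi/3]$. For $\alpha=1$ the readout is the usual softmax. Because $\Pi$ ignores added constants, $p_\ell=\eta$. The readouts are Lipschitz, so
$$
|p_f-\eta|\le K_C\min\{\|f-\ell\|/\alpha,\,1\},\tag{1}
$$
where $K_C$ depends only on $C$, and we read $\alpha=1/3$ for $\mathscr A_{\rm oko}$.

**Definition 1.** The logit error and the probability error after temperature scaling are
$$
D(f)=\inf_{\tau>0}\mathbb E\min\{\|\tau f-\ell\|^2,1\},\qquad B(f)=\inf_{\tau>0}\mathbb E\,|p_{\tau f}-\eta|^2 .
$$

For any probability predictor $p$, the quantity $\mathbb E|p-\eta|^2$ is its excess Brier score under balanced classes. By Jensen's inequality it bounds the squared calibration error $\mathbb E\,|p-\mathbb E[e_y\mid p]|^2$ of the whole probability vector. Its square root, times $\sqrt2$, bounds the excess single-example classification error. A small $B(f)$ thus gives both accuracy and calibration.

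## 4 Properties of Set Accuracy

All proofs are in the appendices.

**Summing logits loses nothing.** For $\mathscr A_{m,\alpha}$ this is naive Bayes. For $\mathscr A_{\rm oko}$ the members are dependent given the target, and additivity comes instead from the addition formula for the tangent.

**Lemma 1.** *For both samplers and every distribution, $\Delta(\ell)=0$. (For $\alpha=1$, entries of $\ell$ may be $-\infty$.)*

**On triples, accuracy determines the probabilities.** With two classes, single examples test the sign of a logit, and pairs test how logits are ordered. Triples test whether two weak pieces of evidence outweigh one strong piece. This fixes the whole scale up to a unit.

**Theorem 1.** *Use $\mathscr A_{\rm oko}$, or $\mathscr A_{3,\alpha}$ with any $C$ and $\alpha<1$.*

*(a) Suppose the law of $\eta$ has full support on the simplex. Then $\Delta(f_n)\to0$ implies $D(f_n)\to0$. Moreover, $\Delta(f)=0$ if and only if $\tau f=\ell$ almost surely for some $\tau>0$. The same holds for $\alpha=1$ if, in addition, $\eta$ is almost surely in the open simplex.*

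*(b) If $\eta$ has a density on the simplex that is bounded below by a positive constant, then every model satisfies*
$$D(f)\le K\Delta(f)\qquad\text{and}\qquad B(f)\le K\Delta(f).$$

*(c) If $\eta$ has a bounded density, then every model satisfies $\Delta(f)\le KD(f)$.*

*The constants depend only on $C$, $\alpha$ and the density bounds.*

We call a distribution *regular* if it meets the assumptions of both (b) and (c). For regular distributions $\Delta\asymp D$, so the linear rate in (b) is exact.

**Class imbalance fixes the temperature.** Rescaling $f$ leaves $\Delta(f)$ unchanged, so Theorem 1 must leave one scalar free. A second class prior determines it. Fix $b\in(0,\Lambda]$ and let $\pi\propto(e^b,1,\dots,1)$. Let $\Delta_\pi(f)$ be the excess error of $\arg\max_c\big[\sum_if_c(x_i)+\log\pi_c\big]$ when Algorithm 1 draws $y'$ from $\pi$.

**Theorem 2.** *Use $\mathscr A_{3,\alpha}$ with $\alpha<1$ and a regular distribution. Every model satisfies*
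$$\mathbb E|p_f-\eta|^2\le K\big(\Delta(f)+\Delta_\pi(f)\big),$$
*where $K$ depends on $C$, $\alpha$, $b$ and the density bounds. Both excess errors vanish at $f=\ell$.*

Hence minimizing the sum of two zero-one errors yields the true probabilities, with no recalibration step.

**Set accuracy estimates probabilities at a fast rate.** Let $(x_i,y_i)_{i\le n}$, $n\ge3$, be i.i.d. examples with known class frequencies $\nu_c>0$. Let $\mu$ be the sampler's joint law of the target and the three member labels. Define $\widehat{\mathrm{Err}}(f)$ as the average, over all triples of distinct examples, of
$$
h_f=\sum_c\frac{\mu(c,y_1,y_2,y_3)}{\nu_{y_1}\nu_{y_2}\nu_{y_3}}\,\Pr(\hat y\ne c\mid x_1,x_2,x_3).
$$

**Theorem 3.** *Use either sampler of Theorem 1 and a regular distribution. Let $\hat f$ minimize $\widehat{\mathrm{Err}}$ over a finite model class $\mathcal F$. With probability at least $1-\delta$,*
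$$
B(\hat f)\le K\Big(\min_{f\in\mathcal F}D(f)+\frac{\log(2|\mathcal F|/\delta)}{n}\Big),
$$
*where $K$ depends on $C$, $\alpha$, $\nu$ and the density bounds.*

**Larger sets remove the density assumption.** If the posterior takes only a few values, triples test only a few inequalities. Larger sets test more, provided that enough members are odd to keep the task difficult.

Let $\sigma^2\le1$ be the largest eigenvalue of $\mathrm{Cov}(\eta)$ on $H$. Suppose the smallest is at least $\lambda\sigma^2$, with $\lambda>0$. Such a $\lambda$ exists whenever $P_1,\dots,P_C$ are linearly independent. For $C=2$ we can always take $\lambda=1$.

**Theorem 4.** *Use $\mathscr A_{m,\alpha}$ with $\alpha=m^{-1/2}$, where $m\ge6$ is a multiple of three. There is a constant $K$, depending only on $C$ and $\lambda$, such that:*

*(a) every model satisfies $B(f)\le K\big(\sigma\Delta(f)+1/m\big)$;*

*(b) for every probability predictor $p$ there is a bias $b\in\mathbb R^C$ with $\sigma\Delta(\psi(p)+b)\le K\big(\mathbb E|p-\eta|^2+1/m\big)$.*

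**Calibration does not require Bayes optimality.** A model of limited capacity may be far from the Bayes rule. For calibration, it only needs to compete with its own post-processings. Let
$$G(f)=\mathrm{Err}(f)-\inf_g\mathrm{Err}(g\circ f),$$
where $g$ ranges over measurable maps of the logits.

**Corollary 1.** *Theorem 1(b,c) and Theorem 4(a) hold with $G(f)$ in place of $\Delta(f)$, if $\eta$ is replaced by $\mathbb E[\eta\mid f]$ in the assumptions and in Definition 1. In particular, with the sampler of Theorem 4, every two-class distribution and every model satisfy*
$$
\inf_{\tau>0}\mathbb E\,\big|p_{\tau f}-\mathbb E[e_y\mid p_{\tau f}]\big|^2\le K\big(G(f)+1/m\big)
$$
*with an absolute constant $K$.*

**The restrictions have a role.**

**Proposition 1.**

*(a) Pairs do not suffice. For $C=2$ and $\mathscr A_{2,\alpha}$, the model $f^{12}=g(\eta^{12})$ is optimal for every odd, strictly increasing $g$.*

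*(b) The term $1/m$ is sharp. There is a two-class distribution such that, for $\alpha=m^{-1/2}$ and every $K$, some models $f_m$ satisfy $\liminf_m m\,\big(B(f_m)-K\Delta(f_m)\big)>0$.*

*(c) Many odd examples are needed. For the same distribution, if $\alpha\sqrt m\to\infty$, then a fixed model has $\Delta(f)\to0$ while $B(f)$ stays bounded away from zero.*

*(d) Theorem 4(a) fails for a three-class distribution with singular posterior covariance on $H$.*

*(e) For the original OKO sampler with $k=1$ and any $C\ge3$, there is a distribution on which no sum of logits is Bayes optimal.*

## 5 Conclusion

Accuracy and calibration come apart on single examples because only the largest logit matters. In a sum, the size of each logit decides which other evidence it can overrule. Under our assumptions this effect is strong enough that excess zero-one error controls the entire posterior at a linear rate. This gives a precise form to the intuition behind set learning.

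Several caveats remain. We do not claim that minimizing OKO's cross-entropy achieves small excess set error, and Theorem 3 is statistical rather than computational. Probabilities must be read through the link of the sampler. For three or more classes we use independent odd examples, a change motivated by Proposition 1(e). Finally, our constants are large and their growth with $C$ is not tracked. Whether they can be polynomial in $C$ is open.

## A Background

Throughout, $K$ denotes a positive constant that may change from line to line. It depends only on the parameters allowed in the statement being proved.

Let $w_c$ be the joint density of $\{y'=c\}$ and the inputs, with respect to $P^m$. Then
$$
\Delta(f)=\mathbb E\big[\max_cw_c-w_{\hat y}\big].\tag{2}
$$

**Proof of Lemma 1.** For $\mathscr A_{m,\alpha}$, the members are independent given $y'=c$, with density $q_c=1-\alpha+\alpha C\eta_c$. Hence
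$$
w_c=C^{-1}\exp\sum_i\ell_c(x_i),\qquad \ell_c=\log q_c.\tag{3}
$$

For $\mathscr A_{\rm oko}$, put $t_i=\eta^{12}(x_i)$, so that the class densities are $1\pm t_i$. Then $2w_1$ is the average of $(1+t_1)(1+t_2)(1-t_3)$ over the three positions of the odd member. Reversing all signs gives $2w_2$. Expanding,
$$w_1-w_2=(t_1+t_2+t_3-3t_1t_2t_3)/3.$$
Let $\theta_i=\ell^{12}(x_i)\in[-\pi/3,\pi/3]$, so that $\tan\theta_i=\sqrt3\,t_i$. The identity $\sum\tan\theta_i-\prod\tan\theta_i=\sin(\sum\theta_i)/\prod\cos\theta_i$ gives
$$
w_1-w_2=\frac{\sin(\theta_1+\theta_2+\theta_3)}{3\sqrt3\,\cos\theta_1\cos\theta_2\cos\theta_3}.\tag{4}
$$
Since $|\sum\theta_i|\le\pi$, this is zero or has the sign of $\sum\theta_i$. ∎

Besides standard inequalities, we use two published results.

* **Berry–Esseen for convex sets** (Bentkus, 2003). Let $X_i\in\mathbb R^d$ be i.i.d. with mean zero and identity covariance. On every convex set, the law of $n^{-1/2}\sum_{i\le n}X_i$ differs from the standard Gaussian law by at most $400\,d^{1/4}\,\mathbb E|X_1|^3/\sqrt n$.
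* **Degenerate U-statistics** (Arcones & Giné, 1993, Proposition 2.3). Let $U$ be a U-statistic of order $j$ on $n$ i.i.d. points, with a completely degenerate kernel bounded by 1. Then $\Pr(n^{j/2}|U|>t)\le K_j\exp(-t^{2/j}/K_j)$, where $K_j$ depends only on $j$.

## B A Linearity Test from Signs

Indices in this section are integers. For each $|j|\le N$ we are given a law on $\mathbb R$, and $s_j$ denotes a sample from it. Samples in different positions of a pair or triple are independent, even when their indices agree. A triple with $j_1+j_2+j_3=\pm1$ *fails* if
$$(j_1+j_2+j_3)(s_{j_1}+s_{j_2}+s_{j_3})\le0.$$

**Lemma 2.** *Let $N\ge200$ and $\kappa=10^{-5}$. Suppose the failure probabilities of all these ordered triples sum to at most $\kappa N^2$. Then there is $\tau>0$ with*
$$\sum_{|j|\le N}\Pr\big(|\tau s_j-j|>10^4\big)\le N/1000 .$$

The tolerance does not grow with $N$. This is the source of the linear rates in our theorems.

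**Proof.** Let $n=\lfloor N/5\rfloor\ge N/6$. For $|d|\le2n$ let $X_d=s_j-s_{j'}$, where $(j,j')$ is uniform among the pairs in $[-2n,2n]^2$ with $j-j'=d$. There are between $2n+1$ and $4n+1$ such pairs. Since $X_{-d}$ has the law of $-X_d$, we can choose medians $M(d)$ of $X_d$ with $M(-d)=-M(d)$.

*Step 1: differences concentrate.* Take independent $X_d=s_j-s_{j'}$ and $X_{d+2}=s_k-s_{k'}$. Take a fresh sample at $i=-1-j-k'$, noting that $|i|\le N$. The triples $(j,k',i)$ and $(j',k,i)$ have index sums $-1$ and $+1$. If neither fails, then $X_d<X_{d+2}$. Each index triple takes any given value with probability at most $(2n)^{-2}$. Hence $\Pr(X_d\ge X_{d+2})\le9\kappa$.

By independence and the definition of a median, $\Pr(X_d\ge M(d+2))$ and $\Pr(X_{d+2}\le M(d))$ are each at most $18\kappa$. Therefore
$$
\Pr\big(M(d-2)<X_d<M(d+2)\big)\ge1-36\kappa\qquad(|d|\le2n-2).\tag{5}
$$

*Step 2: the medians are nearly linear.* Let $|d|,|d'|\le n-1$ and let $J$ be uniform on $[-n,n]$. Write
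$$s_{J+d}-s_{J-d'}=(s_{J+d}-s_J)+(s_J-s_{J-d'}).$$
The law of each of the three differences is at most twice the law of the corresponding $X$. So all three satisfy the inequalities in (5) with probability at least $1-216\kappa>0$. It follows that
$$M(d+d'-2)<M(d+2)+M(d'+2).$$
Put $A(d)=M(d+6)$ and $R_0=n-5$. Shifting both arguments by 4 gives
$$A(d+d')<A(d)+A(d')\qquad(|d|,|d'|\le R_0).$$
In particular, $A(0)>0$.

Let $1\le p,q\le R_0$. Walk from 0 back to 0 with $q$ steps $+p$ and $p$ steps $-q$, stepping up exactly when the position is nonpositive. The walk stays in $[-R_0,R_0]$, so subadditivity gives
$$0<A(0)\le qA(p)+pA(-q).$$
With $v=\min_{1\le p\le R_0}A(p)/p$, this shows that $A(d)\ge vd$ for all $|d|\le R_0$. Since $M(d)=A(d-6)=-A(-d-6)$,
$$v(d-6)\le M(d)\le v(d+6)\qquad(|d|\le R_0-6).$$
Taking $d=6$ gives $0<A(0)\le12v$. Set $\tau=1/v$. By (5),
$$
\Pr(|\tau X_d-d|>8)\le36\kappa\qquad(|d|\le n-13).\tag{6}
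$$

*Step 3: extension to all indices.* Call $(R,b,t)$ *valid* if
$$\sum_{|j|\le R}\Pr(|\tau s_j-j-b|>t)\le80\kappa N.$$
Let $R_1=\lfloor(n-13)/2\rfloor\ge N/20$. By (6),
$$
\sum_{|j|,|j'|\le R_1}\Pr\big(|(\tau s_j-j)-(\tau s_{j'}-j')|>8\big)\le36\kappa(4R_1+1)(4n+1)\le72\kappa N(2R_1+1).
$$
By averaging, some value $b_1$ of $\tau s_{j'}-j'$ makes $(R_1,b_1,8)$ valid.

Now suppose $(R,b,t)$ is valid with $R\ge N/20$, and let $R'=\min\{N,\lfloor3R/2\rfloor\}$. For $|j|\le R'$ and either sign, at least $R/2$ pairs $(j_2,j_3)\in[-R,R]^2$ satisfy $j+j_2+j_3=\pm1$. The expected number of these pairs in which both samples satisfy $|\tau s_{j_i}-j_i-b|\le t$ is at least $R/2-160\kappa N\ge R/4$.

If $\tau s_j-j+2b>2t+1$, every such pair with index sum $-1$ gives a failure. If $\tau s_j-j+2b<-(2t+1)$, every such pair with index sum $+1$ does. Therefore
$$\sum_{|j|\le R'}\Pr(|\tau s_j-j+2b|>2t+1)\le4\kappa N^2/R\le80\kappa N,$$
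so $(R',-2b,2t+1)$ is valid.

Apply this once to $(R_1,b_1,8)$. As $160\kappa N<2R_1+1$, some value of some $\tau s_j-j$ is within 8 of $b_1$ and within 17 of $-2b_1$. Hence $|b_1|\le25/3$.

Each application multiplies $R$ by at least $1.4$ until it reaches $N$, so nine applications suffice. At that point $|b|+t\le2^9(25/3+9)<10^4$. ∎

## C From Three Summands to One Temperature

For $u\in H$, let $\mathrm{gap}(u)$ be the largest coordinate minus the second largest. Set $\mathrm{cost}(u,s)=\mathrm{gap}(u)$ if $0<\mathrm{gap}(u)\le1$ and the maximizer of $u$ is not the unique maximizer of $s$. Otherwise set $\mathrm{cost}(u,s)=0$.

**Definition 2.** Let $0<\beta\le1/10$, $0<a\le1$ and $\gamma>0$. A random $L\in H$ is *$(\beta,a,\gamma)$-spread* if both of the following hold.

(i) For all $c\ne d$ and every interval $I\subset[-0.9,0.9]$ of length $|I|\ge\gamma$,
$$\Pr\big(L^{cd}\in I,\ \min\{L_c,L_d\}\ge L_j+\beta\text{ for all }j\ne c,d\big)\ge a|I|.$$

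(ii) For every $c$, $\Pr\big(\|L-\tfrac\beta2e_c\|\le\beta/20\big)\ge a$.

**Lemma 3.** *Let $(L_i,S_i)$, $i=1,2,3$, be independent copies of $(L,S)\in H\times H$, where $L$ is $(\beta,a,\gamma)$-spread. Put $r=\mathbb E\,\mathrm{cost}(\sum L_i,\sum S_i)$. Then there is $\tau>0$ with*
$$
\mathbb E\big[\mathbf 1\{\|L\|\le1\}\min\{\|\tau S-L\|^2,1\}\big]\le K\big(\gamma^2+r/a^3\big),
$$
*where $K$ depends only on $C$ and $\beta$.*

**Proof.** Let $\epsilon=K_1(\gamma+\sqrt{r/a^3})$ for a large absolute constant $K_1\ge5$. We may assume that $\epsilon$ is below any fixed constant depending on $C$ and $\beta$, since otherwise the claim is trivial. Let $N=\lfloor0.8/\epsilon\rfloor\ge\max\{200,\,0.7/\epsilon\}$.

*Step 1: a temperature for each pair of classes.* Fix $c<d$. For $|j|\le N$, let $E_j$ be the event in (i) with $I=[j\epsilon-\epsilon/10,\,j\epsilon+\epsilon/10]$. These events are disjoint, and each has probability at least $a\epsilon/5$. Let $s_j$ have the law of $S^{cd}/\epsilon$ given $E_j$.

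Suppose the three copies lie in $E_{j_1},E_{j_2},E_{j_3}$ with $\sum j_i=\pm1$. Then $c$ and $d$ are the top two classes of $\sum L_i$. The difference $\sum L_i^{cd}$ has the sign of $\sum j_i$, and its size is in $[0.7\epsilon,1.3\epsilon]$. So a failure costs at least $0.7\epsilon$. The failure probabilities therefore sum to at most
$$\frac{r}{0.7\epsilon\,(a\epsilon/5)^3}\le\frac{180}{K_1^2\epsilon^2}\le10^{-5}N^2 .$$
Lemma 2 gives a number $\tau_{cd}>0$, and we set $\tau_{dc}=\tau_{cd}$. Call an outcome in $E_j$ *good* if $|\tau_{cd}S^{cd}-j\epsilon|\le10^4\epsilon$.

*Step 2: a pointwise bound.* For fixed $u,s\in H$, define
$$\rho(u,s)=\mathbb E\,\mathrm{cost}(u+L_2+L_3,\ s+S_2+S_3),$$
so that $\mathbb E\rho(L,S)=r$. We claim that if $\|u\|\le1$ and $\max\{u_c,u_d\}\ge\max_ju_j-\beta$, then
$$
h:=\min\{|\tau_{cd}s^{cd}-u^{cd}|,\beta\}\quad\text{satisfies}\quad h^2\le K\big(\epsilon^2+\rho(u,s)/a^2\big).\tag{7}
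$$

We may assume $h\ge10^5\epsilon$. We treat the case $\tau_{cd}s^{cd}\le u^{cd}-h$, as the other is symmetric. At least $h/(5\epsilon)$ integers $k$ have $u^{cd}+k\epsilon\in[h/4,h/2]$. Each satisfies $|k|\le1.05/\epsilon\le3N/2$, so it equals $j_2+j_3$ for at least $N/2$ pairs in $[-N,N]^2$. By Lemma 2, the conditional probabilities that both outcomes are good sum to at least $N/4$ over these pairs.

For such good outcomes, $Z=(u+L_2+L_3)^{cd}$ lies in $[h/5,h]$. Every class other than $c,d$ lies at least $\beta$ below the larger of these two. So $c$ is the maximizer and the gap equals $Z$. On the other hand,
$$\tau_{cd}(s+S_2+S_3)^{cd}\le u^{cd}-h+k\epsilon+2\cdot10^4\epsilon<0 .$$
The cost is thus at least $h/5$, and
$$
\rho(u,s)\ge\frac h5\cdot\frac h{5\epsilon}\cdot\frac N4\cdot\Big(\frac{a\epsilon}5\Big)^2\ge\frac{a^2h^2}{4000}.
$$
This proves (7).

*Step 3: the temperatures agree.* Put $T_{cd}=1/\tau_{cd}$ and $T=\max_{c\neq d}T_{cd}$. We show that $T_{cd}/T\ge1-K\epsilon$ for all pairs. This is trivial for $C=2$.

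By Markov's inequality, $\Pr(\rho(L,S)>a^2\epsilon^2)\le a/K_1^2<a$. So each event in (ii) contains an outcome $(u,s)$ with $\rho(u,s)\le a^2\epsilon^2$. At this outcome $\|u\|\le\beta$, so (7) applies to every pair. As $\epsilon$ is small, it gives $|s^{cd}-T_{cd}u^{cd}|\le K\epsilon T$.

For distinct $c,d,j$, the identity $s^{cd}+s^{dj}=s^{cj}$ now yields
$$\big|(T_{cd}-T_{cj})u^{cd}+(T_{dj}-T_{cj})u^{dj}\big|\le K\epsilon T .$$
For the outcome near $\frac\beta2e_c$ we have $|u^{cd}|\ge0.45\beta$ and $|u^{dj}|\le0.05\beta$. For the outcome near $\frac\beta2e_j$ the roles are reversed. Adding the two resulting inequalities gives
$$|T_{cd}-T_{cj}|+|T_{dj}-T_{cj}|\le K\epsilon T.$$
Any two pairs of classes are linked by at most two such comparisons, which proves the claim.

*Step 4: conclusion.* Let $\tau=1/T$. If $\|u\|\le1$, Step 3 gives
$$|\tau s^{cd}-u^{cd}|\le|\tau_{cd}s^{cd}-u^{cd}|+K\epsilon.$$
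Take $c$ to be a maximizer of $u$, so that (7) applies to every $d\ne c$. Since $\|\tau s-u\|\le2\max_d|\tau s^{cd}-u^{cd}|$, we obtain
$$\min\{\|\tau s-u\|^2,1\}\le K\big(\epsilon^2+\rho(u,s)/a^2\big).$$
Taking expectations completes the proof. ∎

## D Proofs for Triples

Write $\omega_i=\min\{\|\tau f(x_i)-\ell(x_i)\|,1\}$.

**Proof of Theorem 1.** We postpone the case $\alpha=1$. Put $L=\ell/\Lambda$ and $S=f/\Lambda$, so that $\|L\|\le1$. The map $\psi/\Lambda$ is a bi-Lipschitz diffeomorphism from the simplex onto a compact set $\Omega\subset H$ with $0$ in its interior.

*The excess error bounds $r$.* When the cost is positive, the prediction misses the Bayes class with probability at least $1/2$. By (3) or (4), a miss loses at least $\mathrm{gap}(\sum L_i)/K$ in (2). For (4), note that a gap of at most 1 means $|\sum\theta_i|\le\pi/3$. Hence $r\le K\Delta(f)$.

*The vector $L$ is spread.* Fix $c\ne d$. Let $O\subset\Omega$ be the image of the interior probability vectors whose coordinates $c$ and $d$ both strictly exceed all others. This set is open and connected. Its closure contains the images of $e_c$ and $e_d$, where $L^{cd}=\pm1$. So $L^{cd}$ maps $O$ onto $(-1,1)$.

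By compactness, there is a radius such that, for every $z\in[-0.9,0.9]$, the set $O$ contains a ball of that radius whose center has $L^{cd}=z$. Consider the concentric balls of half the radius. They show that, for small $\beta=\beta(C,\alpha)$, the part of $\Omega$ described in (i) has nonempty interior and volume at least $|I|/K$. For small $\beta$, the balls in (ii) also lie in $\Omega$.

*Part (b).* Under a density lower bound, $L$ is $(\beta,a,\gamma)$-spread for one $a$ and every $\gamma>0$. Lemma 3 with $\gamma\to0$ gives $D(f)\le K\Delta(f)$. The bound on $B$ follows from (1).

*Part (a).* Fix $\gamma>0$. There is a finite family of intervals such that every subinterval of $[-0.9,0.9]$ of length at least $\gamma$ contains one of them. So full support makes $L$ $(\beta,a,\gamma)$-spread for some $a>0$. Lemma 3 gives $\limsup D(f_n)\le K\gamma^2$, and $\gamma$ is arbitrary.

If $\Delta(f)=0$, then $D(f)=0$, so $\tau_nf\to\ell$ in probability for some sequence $\tau_n$. As $\ell$ is finite and not almost surely zero, a subsequence of $\tau_n$ has a limit $\tau\in(0,\infty)$. Hence $\tau f=\ell$. The converse is Lemma 1.

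For $\alpha=1$, take $L=\ell/R$ and $S=f/R$ with $R\ge1$. Now $L$ has full support on $H$, so for every $\gamma$ it is spread with $\beta=1/10$ and some $a>0$. The loss from a miss in (2) is positive whenever the gap is positive. Thus $\Delta(f_n)\to0$ implies $\Pr(\mathrm{cost}>0)\to0$, and so $r\to0$. Lemma 3 gives
$$\limsup D(f_n)\le\Pr(\|\ell\|>R)+KR^2\gamma^2.$$
Let $\gamma\to0$ and then $R\to\infty$. The statement about $\Delta(f)=0$ follows as before.

*Part (c).* Fix $\tau$. If $c$ maximizes $\sum\ell(x_i)$ and $d\ne c$ is predicted, then $\sum f^{cd}(x_i)\le0$. Since $\ell$ is bounded, this implies
$$
\Big|\sum_i\ell^{cd}(x_i)\Big|\le K\max_i\omega_i.\tag{8}
$$
By (3) or (4), the loss is then at most $K\max_i\omega_i$. Each $\ell^{cd}$ has a bounded density. Conditioning on $x_i$ therefore gives
$$
\Delta(f)\le K\sum_{c\ne d}\sum_i\mathbb E\Big[\omega_i\,\mathbf 1\Big\{\Big|\sum_j\ell^{cd}(x_j)\Big|\le K\omega_i\Big\}\Big]\le K\,\mathbb E\omega_1^2 .
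$$
Take the infimum over $\tau$. ∎

**Proof of Theorem 2.** Under the prior $\pi$ we have $w_c=\pi_c\exp\sum_i\ell_c(x_i)$, so $\Delta_\pi(\ell)=0$.

Fix $D'>D(f)$ and choose $\tau$ with $\mathbb E\omega_1^2\le D'$. Put $h=\min\{|\tau-1|b,\ \Lambda/2,\ 1\}$ and $Z=\sum\ell^{12}(x_i)+b$. Then
$$
\tau\Big(\sum_if^{12}(x_i)+b\Big)=Z+(\tau-1)b+\sum_i(\tau f-\ell)^{12}(x_i).\tag{9}
$$
Suppose $h>0$. Let $E$ be the event that classes 1 and 2 are the top two coordinates of every $\ell(x_i)$, that $|Z|\in[h/4,h/2]$, and that $Z$ and $\tau-1$ have opposite signs.

By the previous proof, the law of $\ell^{12}/\Lambda$, restricted to inputs where classes 1 and 2 are on top, has density at least $a$ on $[-0.9,0.9]$. The required window for $\sum\ell^{12}(x_i)/\Lambda$ lies in $[-5/4,1/4]$. Hence $\Pr(E)\ge h/K$.

The density upper bound and Markov's inequality give $\Pr(E,\ \omega_i\ge h/6)\le Kh\cdot D'/h^2$. So if $h^2$ exceeds a large multiple of $D'$, then with probability at least $h/K$ the event $E$ holds and all $\omega_i<h/6$. In that case (9) has the sign opposite to $Z$. The Bayes class is then missed, at a loss of at least $h/K$. In all cases, therefore,
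$$h^2\le K\big(D'+\Delta_\pi(f)\big).$$

If the right side is below a small constant, then $|\tau-1|=h/b\le1/2$, and
$$\|f-\ell\|\le2\|\tau f-\ell\|+2\Lambda h/b.$$
Now (1) gives $\mathbb E|p_f-\eta|^2\le K(D'+\Delta_\pi(f))$. If the right side is not small, this bound is trivial. Let $D'\downarrow D(f)$ and apply Theorem 1(b). ∎

**Proof of Theorem 3.** The kernel $g_f=h_f-h_\ell$ is symmetric, is bounded by $K$, and has mean $\Delta(f)$. For any $\tau$, it vanishes unless (8) holds for some $c\ne d$. The input marginal is at most $CP$, so $\ell^{cd}$ has a bounded density under it as well.

To bound the probability of (8) given the first example, consider each $\omega_i$ in turn and integrate over a member other than $1$ and $i$. This gives
$$\big|\mathbb E[g_f\mid x_1,y_1]\big|\le K(\omega_1+\mathbb E\omega_1).$$
Optimizing over $\tau$ and using Theorem 1(b), the first Hoeffding projection of $g_f$ has variance at most $KD(f)\le K\Delta(f)$.

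Let $u=\log(2|\mathcal F|/\delta)$. We may assume $u\le n$. Apply Bernstein's inequality to the linear term of the Hoeffding decomposition, and the Arcones–Giné bound to the degenerate terms of orders two and three. By a union bound, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$
\big|\widehat{\mathrm{Err}}(f)-\widehat{\mathrm{Err}}(\ell)-\Delta(f)\big|\le K\sqrt{\Delta(f)u/n}+Ku/n\le\Delta(f)/2+Ku/n .
$$
Hence $\Delta(\hat f)\le3\min_{\mathcal F}\Delta+Ku/n$. Parts (b) and (c) of Theorem 1 finish the proof. ∎

## E Proof of Theorem 4

We apply Lemma 3 to three blocks of $n=m/3$ members, and then pass from a block to a single member.

*Weak signal.* Let $K_2$ be a large constant, and suppose $\sigma\sqrt m\le K_2$. Letting $\tau\to0$ makes the readout uniform, so in all cases
$$B(f)\le C\sigma^2.\tag{10}$$
This gives (a). By (2), Pinsker's inequality and the bound of relative entropy by $\chi^2$, every model has
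$$\Delta(f)\le K\max_c\sqrt{m\,\mathbb E(q_c-1)^2}\le K\sigma.$$
This gives (b). From now on $\sigma\sqrt m>K_2$, and so $\alpha<1/K_2$.

*Blocks are spread.* Since $|\log(1+z)-z|\le z^2$ for $z\ge-1/2$,
$$\ell/\alpha=C\eta-\mathbf 1+\zeta,\qquad|\zeta|\le\alpha\,|C\eta-\mathbf 1|^2 .$$
Thus $|\mathbb E\zeta|\le K\alpha\sigma^2$ and $\mathbb E|\zeta|^2\le K\alpha^2\sigma^2$. For large $K_2$, the vector $\ell/\alpha\in H$ is therefore bounded, has mean of size at most $K\alpha\sigma^2$, and has covariance eigenvalues in $[\sigma^2/K,K\sigma^2]$.

It follows that $\sigma^{-1}\sum_{i\le n}\ell(x_i)$ has bounded mean and covariance eigenvalues in $[1/K,K]$. By Chebyshev's inequality, we can fix a constant $R\ge1$ such that
$$
L=\frac1{R\sigma}\sum_{i\le n}\ell(x_i)\quad\text{satisfies}\quad\Pr(\|L\|\le1)\ge0.95.
$$
Put $S=(R\sigma)^{-1}\sum_{i\le n}f(x_i)$.

The standardized third moment of $\ell$ is at most $K/\sigma$. By Bentkus's theorem, on convex sets the law of $L$ is within $K/(\sigma\sqrt m)$ of a Gaussian law with bounded mean and covariance eigenvalues in $[1/K,K]$. The sets in Definition 2 are convex. With $\beta=1/10$, this Gaussian gives them mass at least $2a|I|$ and $2a$ respectively, for a constant $a>0$. So for large $K_2$, the vector $L$ is $(1/10,a,\gamma)$-spread with $\gamma=K/(\sigma\sqrt m)$.

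*Block sums are close.* Since $\sum_c(q_c-1)=0$, we have $\sum_c\log q_c\ge-K\alpha^2$. By (3), $\max_cw_c\ge1/K$ on every set. So missing the Bayes class when $\mathrm{gap}(L_1+L_2+L_3)=g\le1$ loses at least
$$(1-e^{-R\sigma g})/K\ge\sigma g/K.$$
Hence $r\le K\Delta(f)/\sigma$. Put
$$\epsilon^2=\Delta(f)/\sigma+1/(\sigma^2m).$$
Our goal is $B(f)\le K\sigma^2\epsilon^2$.

Let $K_3\ge1$ be a large constant. If $K_3\epsilon\ge1$, then (10) suffices. Otherwise, Lemma 3 and Markov's inequality give $\tau>0$ with
$$\Pr(\|\tau S-L\|\le K_3\epsilon)\ge0.9 .$$

*From a block to one member.* Fix $c\ne d$ and let $W_i=(\tau f-\ell)^{cd}(x_i)/\alpha$. These variables need not have any moments. With $T=K_3R\sigma\sqrt m\,\epsilon\ge1$, we have
$$\Pr\Big(\Big|\sum_{i\le n}W_i\Big|\le T\Big)\ge0.9.$$
Let $\varphi$ be the characteristic function of $W_1$. For $|t|\le1/(4T)$,
$$|1-\varphi(t)^n|\le|t|T+0.2\le1/2 .$$
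On this interval, the principal logarithm $z(t)$ of $\varphi(t)^n$ is continuous and satisfies $|z(t)|\le1$. The function $\varphi(t)e^{-z(t)/n}$ is continuous, takes values in the $n$-th roots of unity, and equals 1 at $t=0$. It is therefore identically 1, and $|1-\varphi(t)|\le2/n$.

Average the real part of $1-\varphi(t)$ over the interval, and use $1-\frac{\sin x}{x}\ge\min\{x^2,1\}/K$. This gives
$$
\mathbb E\min\{W_1^2,1\}\le\mathbb E\min\{W_1^2,T^2\}\le KT^2/n\le K\sigma^2\epsilon^2 .
$$
Summing over $c,d$ and applying (1) proves (a).

*Part (b).* Let $\delta^2=\mathbb E|p-\eta|^2$. Choose $b$ so that $V=\psi(p)+b-\ell$ has mean zero under $P$. Then $\mathbb E|V|^2\le K\alpha^2\delta^2$.

Write $\mathbb E_c$ for expectation given $y'=c$, and recall that $1/2\le q_c\le C$. We have
$$|\mathbb E_cV|=|\mathbb E(q_c-1)V|\le K\alpha^2\delta.$$
So the sum $U_j$ of $V^{cd}$ over block $j$ satisfies $\mathbb E_cU_j^2\le K\delta^2$.

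Let $Z=\sum_{i\le m}\ell^{cd}(x_i)$. Suppose $c$ is a Bayes class and $d$ is predicted at a positive loss. Then $0<Z\le3\max_j|U_j|$, and the loss is $w_c-w_d\le w_cZ$.

Under $\mathbb E_c$, the variance of $\ell^{cd}$ is at least half its variance under $P$. Apply the one-dimensional Berry–Esseen bound to the two blocks other than $j$. It shows that, given $y'=c$ and block $j$, the probability of $0<Z\le t$ is at most $K(t+\alpha)/\sigma$. Therefore
$$
\Delta(\psi(p)+b)\le\frac K\sigma\sum_{c\ne d}\sum_j\mathbb E_c\big[|U_j|(|U_j|+\alpha)\big]\le\frac{K(\delta^2+\alpha^2)}\sigma .\qquad∎
$$

**Proof of Corollary 1.** Regard $f(x)$ as the input and the identity map as the model. The posterior of this problem is $\mathbb E[\eta\mid f]$. By Lemma 1, its Bayes rule sums a post-processing of $f$, so its excess set error is $G(f)$. Apply the theorems to this problem. For the displayed bound, note that $p_{\tau f}$ is a function of $f$, and use Jensen's inequality with $\sigma\le1$. ∎

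## F Proof of Proposition 1

**(a)** With $t_i=\eta^{12}(x_i)$ we have $w_1-w_2=\alpha(t_1+t_2)$. This has the sign of $g(t_1)+g(t_2)$.

**(b)** Let $x=(\xi,\zeta)$ be uniform on $\{\pm1\}^2$, with $\eta^{12}=\xi/2$. Take $f^{12}=\xi+\delta\zeta$ with $0<\delta\le1/2$.

When $\xi=1$, the readout $p_{\tau f}^{12}$ takes the two values
$$\min\{\alpha^{-1}\tanh(\tau(1\pm\delta)/2),\,1\}.$$
If both lie in $[1/4,3/4]$, then $\tau\ge\alpha/2$, and the derivative of $\tanh$ between the two arguments is at least $7/16$. The values then differ by at least $\delta/5$. In every case, one of them is at least $\delta/10$ away from $1/2$. So for all $\alpha$,
$$B(f)\ge\delta^2/800.\tag{11}$$

Now let $\alpha=m^{-1/2}$ and $\delta^2=u/m$ with $u\le1/4$. The event $\sum\xi_i=k$ has probability at most $\alpha$. On it,
$$|w_1-w_2|\le\sinh(\alpha|k|)\le\alpha|k|e^{|k|}.$$
For $k\neq0$, a wrong prediction requires $-\mathrm{sign}(k)\,\delta\sum\zeta_i\ge|k|$. By Hoeffding's inequality, this has probability at most $e^{-k^2/(2u)}$. Hence
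$$
\Delta(f)\le\frac2m\sum_{k\ge1}ke^{k-k^2/(2u)}\le\frac{K_0}m\,e^{-1/(2u)}
$$
with an absolute constant $K_0$. Given $K$, choose $u$ so small that $u/800>KK_0e^{-1/(2u)}$, and use (11).

**(c)** Take $\delta=1/2$ in the same example. Given the target, $f^{12}$ is bounded and has mean $\pm\alpha/2$, with the correct sign. Chebyshev's inequality gives $\mathrm{Err}(f)\le K/(\alpha^2m)\to0$, while (11) still holds.

**(d)** Let $P_1$ and $P_3$ be distinct point masses, and let $P_2=(P_1+P_3)/2$. The two posteriors are $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$, and $q=(1\pm\alpha,\,1,\,1\mp\alpha)$. Thus $\ell_2=0$ and $\ell_1+\ell_3<0$. The model $f=(\ell_1,0,2\ell_3)$ therefore makes the same set predictions as $\ell$, so $\Delta(f)=0$.

Suppose $p_{\tau f}\to\eta$ for some choice of $\tau$ along a sequence $m\to\infty$. Let $s=\mathrm{softmax}(\tau f)$. Projection onto the simplex preserves differences between coordinates that remain positive. So at the first point,
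$$\frac{s_1-s_2}{\alpha}=\frac{s_1\big(1-(1+\alpha)^{-\tau}\big)}{\alpha}\to\frac13.$$
As $s_1\ge1/3$, this forces $\tau\alpha\to0$, then $s_1\to1/3$, and so $\tau\to1$. The same argument at the second point forces $2\tau\to1$. Hence $\liminf_mB(f)>0$.

**(e)** For OKO with $k=1$, the density $w_c$ is proportional to $z_1z_2+z_1z_3+z_2z_3-3z_1z_2z_3$, where $z_i=\eta_c(x_i)$. Pad the vectors below with zeros if $C>3$. Let $v$ be the pair of posteriors $(.5,.5,0),(.5,.5,0)$, and let $v'$ be the pair $(.4,.6,0),(.4,.2,.4)$. Adding a third member with posterior $p$ gives the scores
$$
v:\ (.25+.25p_1,\ .25+.25p_2,\ 0),\qquad v':\ (.16+.32p_1,\ .12+.44p_2,\ .4p_3).
$$
Take $u=(.25,.26,.49)$ and $u'=(.51,.49,0)$. Give positive mass to all these posteriors, and add mass at the vertices so that $\mathbb E\eta$ is uniform.

The unique Bayes class is 1 for the sets $(u,v')$ and $(u',v)$. It is 2 for the sets $(u,v)$ and $(u',v')$. For any model, the total of $f^{12}$ over the first two sets equals its total over the last two. Bayes optimality would make this total both positive and negative. ∎
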